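# A change-sensitive algorithm for dynamic clique maintenance under arbitrary batch updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search algorithms for optimal triangulation of Bayesian networks, like many methods for mining evolving graphs, must update the set of maximal cliques after a batch of edge changes. Ideally, the cost of an update would be proportional to the number of cliques that appear or disappear. Earlier algorithms guarantee this for the whole change only when the batch has bounded size. We achieve it for every batch of insertions and deletions, without storing the cliques. The change can be listed (1) in $\mathcal{O}(d^6)$ amortized time per changed clique, where $d$ bounds the degrees of the two graphs, and (2) with polynomial delay and polynomial space. The second result holds for any two independence systems that satisfy the local condition of Lawler, Lenstra and Rinnooy Kan and whose minimal disagreements have bounded size. It covers maximal bicliques, and maximal $k$-plexes and $s$-defective cliques for fixed $k$ and $s$. Finally, assuming $\mathrm{P}\neq\mathrm{NP}$, we determine which Boolean combinations of the clique sets of a fixed number of graphs can be listed in output-polynomial time. In particular, the removed cliques alone cannot be listed efficiently, although the removed and the new cliques together can.

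*Keywords:* Dynamic clique maintenance; Optimal triangulation; Polynomial delay; Independence system

## 1. Introduction

Exact inference in a Bayesian network is usually carried out on a junction tree [1], whose nodes are the maximal cliques of a triangulation of the moral graph. The cost of inference is governed by the total table size of these cliques, and minimizing this quantity is NP-hard [2]. Ottosen and Vomlel [3] and Li and Ueno [4] minimize it by depth-first search over elimination orders. Their lower bound at a search node is the total table size of a partially triangulated graph. Each step of the search adds a batch of edges to that graph, and so each step must determine how its maximal cliques have changed. This task is called dynamic clique maintenance. It also arises in clustering [5] and in the analysis of evolving networks [6,7].

A graph may have exponentially many maximal cliques, of which an update may affect very few. The methods of [3,4] therefore confine the computation to a subgraph around the new edges. A stated aim of [4] is to avoid recomputing cliques that have not changed. Nevertheless, a single elimination step can force these methods to regenerate exponentially many such cliques (Section 4.1).

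Das, Svendsen and Tirthapura [6] formulated the goal precisely. An algorithm is *change-sensitive* if its running time is proportional to the number of cliques that appear or disappear, up to a polynomial factor. They achieved this for the new cliques created by a batch of $\rho$ insertions. Two problems remained. First, their bound for the old cliques that become subsumed contains a factor $2^\rho$. Das and Tirthapura [8] met the same difficulty for bicliques and asked for a better method. Second, if a mixed batch is split into insertions and deletions, then the intermediate graph may have many cliques that belong to neither the old graph nor the new one.

In this paper, we solve both problems. There are three results.

1. For any two graphs on the same vertices, with degrees at most $d$, the changed cliques can be listed in $\mathcal{O}(d^6)$ amortized time each. The algorithm needs only the graphs and the list of modified edges (Theorem 1).
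2. The changed cliques can be listed with polynomial delay and polynomial space. More generally, this holds for the maximal sets of two independence systems, provided that each satisfies the local condition of Lawler, Lenstra and Rinnooy Kan [9] and that their minimal disagreements have bounded size (Theorem 2). The first assumption cannot be dropped unless $\mathrm{P}=\mathrm{NP}$, and the second cannot be dropped in the oracle model (Theorem 4).
3. Unless $\mathrm{P}=\mathrm{NP}$, the only Boolean combinations of the clique sets of a fixed number of graphs that can be listed in output-polynomial time are unions of whole clique sets and of pairwise symmetric differences (Theorem 3).

The third result explains the difficulty with subsumed cliques: listing them in time polynomial in their own number is NP-hard. Any efficient method must therefore let the new cliques pay for part of the search. We list a family of candidates that includes all subsumed cliques, and prove that each useless candidate can be reconstructed from one changed clique and a bounded number of vertices.

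Several ingredients are known. Finding the new cliques through their new edges is the approach of [4,6]. Our static subroutines come from [9,10,11], and our way of merging two enumerations is a variant of the union technique of Durand and Strozecki [12]. The new ingredients are the reconstruction lemmas (Lemmas 3 and 5), the reduction of the dynamic problem to a static one (Lemma 4), and the classification.

Section 2 gives the background, and Section 3 defines the problem. Section 4 reviews earlier methods. Section 5 presents the new algorithms, Section 6 establishes their limits, and Section 7 concludes.

## 2. Background

As in [4], a vertex set is *complete* if its vertices are pairwise adjacent, and a *clique* is a maximal complete set. We write $\mathcal{C}(G)$ for the set of cliques of $G$. The graph with no vertices has the single clique $\emptyset$.

If each vertex represents a discrete variable, the table size $ts(X)$ of a clique $X$ is the product of the numbers of states of its variables. The total table size is $tts(G)=\sum_{X\in\mathcal{C}(G)}ts(X)$. An elimination step makes the remaining neighbors of a vertex pairwise adjacent. When $G_1$ is thereby replaced by $G_2$, the lower bound used in [3,4] becomes

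$$tts(G_2)=tts(G_1)+\sum_{X\in\mathcal{C}(G_2)\setminus\mathcal{C}(G_1)}ts(X)-\sum_{X\in\mathcal{C}(G_1)\setminus\mathcal{C}(G_2)}ts(X).\tag{1}$$

Thus, the search needs both the new and the removed cliques.

To *list* a family means to output each member exactly once. An algorithm is *output-polynomial* if its total time is polynomial in the combined size of its input and output. Its *delay* is the longest time before the first output, between consecutive outputs, or after the last output. The algorithm of Tsukiyama et al. [10] lists the cliques of a graph with at most $d$ vertices with delay $\mathcal{O}(d^3)$ in $\mathcal{O}(d^2)$ space.

## 3. The dynamic clique maintenance problem

### 3.1. Notation and definitions

Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be the graphs before and after an update, and let $n=|V|$. Neither edge set need contain the other. Throughout, $\{i,j\}=\{1,2\}$. The set of neighbors of $v$ in $G_i$ is $N_i(v)$, and $d\ge1$ bounds the degrees in both graphs. We abbreviate $S\cup\{v\}$ to $S+v$ and $S\setminus\{v\}$ to $S-v$.

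The *change* is the symmetric difference $\Lambda=\mathcal{C}(G_1)\,\triangle\,\mathcal{C}(G_2)$, and its members are the *changed* cliques. A changed clique of $G_i$ is *broken* if it is not complete in $G_j$. Otherwise it is properly contained in a clique of $G_j$, and we call it *subsumed*. The broken cliques of $G_i$ are exactly its cliques that contain an edge of $E_i\setminus E_j$.

If $G_1$ has no edges, then listing $\Lambda$ amounts to listing the cliques of $G_2$, apart from singletons. The dynamic problem therefore contains the static one.

### 3.2. Independence systems

An *independence system* on $V$ is a nonempty family $\mathcal{I}$ of subsets of $V$ that is closed under taking subsets. Its members are called *feasible*. Let $\mathrm{Max}(\mathcal{I},S)$ be the family of sets that are maximal among the feasible subsets of $S$, and let $\mathrm{Max}(\mathcal{I})=\mathrm{Max}(\mathcal{I},V)$.

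For two systems $\mathcal{I}_1$ and $\mathcal{I}_2$, the change is $\Lambda=\mathrm{Max}(\mathcal{I}_1)\,\triangle\,\mathrm{Max}(\mathcal{I}_2)$. It is the disjoint union of the four families

$$\mathcal{B}_i=\mathrm{Max}(\mathcal{I}_i)\setminus\mathcal{I}_j,\qquad \mathcal{S}_i=\bigl(\mathrm{Max}(\mathcal{I}_i)\cap\mathcal{I}_j\bigr)\setminus\mathrm{Max}(\mathcal{I}_j)\qquad(i=1,2)$$

of broken and subsumed sets. We use two conditions. The first concerns a single system $\mathcal{I}$ and is due to [9]. The second concerns the pair.

**(L)** Given $I\in\mathcal{I}$ and $c\in V$, the family $\mathrm{Max}(\mathcal{I},I+c)$ can be computed in time polynomial in $n$.

**(A)** For a fixed constant $r$, every set that is feasible in exactly one of the two systems has a subset of at most $r$ elements with the same property.

Condition (L) gives a polynomial-time feasibility test, by adding the elements of a set one at a time. Condition (A) holds whenever all minimal infeasible sets of both systems have at most $r$ elements.

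The complete sets of a graph satisfy (L), since the only possible members of $\mathrm{Max}(\mathcal{I},I+c)$ are $I$ and $(I\cap N(c))+c$. For two graphs, (A) holds with $r=2$.

## 4. Previous work

### 4.1. Dynamic clique maintenance

Suppose that a set $F$ of edges is inserted. The method of [3] enumerates the cliques of the subgraph induced by the endpoints of $F$ and all their neighbors. The method of [4] uses the smaller set $W$ that consists of the endpoints of $F$ and the common neighbors of the two ends of each edge of $F$. Both subgraphs can contain many unchanged cliques.

**Example 1.** Take $t\ge2$, a vertex $x$, and vertices $a_h,b_h,w_h$ for $1\le h\le 2t$. Join both $x$ and $w_h$ to $a_h$ and $b_h$. Let the vertices $w_h$ induce a complete graph minus a perfect matching. Eliminating $x$ makes all the vertices $a_h,b_h$ pairwise adjacent. This removes $8t$ cliques of size two and creates $2t+1$ cliques. However, $W$ is the whole vertex set, so both methods regenerate the $2^t$ unchanged cliques on the vertices $w_h$.

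The algorithm of [6] treats each edge of $F$ separately and finds the new cliques in polynomial time each. It then obtains the subsumed cliques by splitting each new clique along its new edges, with a bound of $2^{|F|}$ pieces per new clique. Deletions are symmetric. A mixed batch can be processed in two passes, but the following example shows that neither order of the passes is change-sensitive.

**Example 2.** Let $G_1$ consist of two disjoint complete graphs on $t\ge3$ vertices each. Let $G_2$ be the complete bipartite graph between them minus a perfect matching. Then $|\Lambda|=t(t-1)+2$, but inserting first produces a graph with at least $2^t$ cliques.

Next, let $M_1$ and $M_2$ be vertex-disjoint matchings of $t$ edges each, and let $G_i=K_{4t}-M_i$. Then $|\Lambda|=2^{t+1}$, but deleting first produces a graph with $4^t$ cliques.

### 4.2. Two listing techniques

We need two known techniques, and include their short proofs.

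**Lemma 1** ([9,11]). *Let $\mathcal{I}$ satisfy (L).*

*(a) The family $\mathrm{Max}(\mathcal{I})$ can be listed with polynomial delay and polynomial space.*

*(b) For fixed $r$, given $I\in\mathcal{I}$ and a set $A$ with $|A|\le r$, the family $\mathrm{Max}(\mathcal{I},I\cup A)$ can be computed in polynomial time.*

**Proof.** If $M\in\mathrm{Max}(\mathcal{I},S+c)$ and $P\in\mathrm{Max}(\mathcal{I},S)$ contains $M-c$, then $M\in\mathrm{Max}(\mathcal{I},P+c)$. For (b), start from $\{I\}$ and apply this observation to each element of $A$ in turn, discarding sets that are not maximal.

For (a), let $V_h=\{v_1,\dots,v_h\}$ for $0\le h\le n$. Form a tree whose nodes at level $h$ are the members of $\mathrm{Max}(\mathcal{I},V_h)$. The parent of $M$ at level $h$ is obtained by greedily extending $M-v_h$ within $V_{h-1}$, in the order of the indices. By the observation, the children of $P$ at level $h-1$ lie in $\mathrm{Max}(\mathcal{I},P+v_h)$, so they can be found in polynomial time. There is at least one child, namely $P+v_h$ if this set is feasible and $P$ otherwise. Hence all leaves are at level $n$, and depth-first traversal has the required delay and space. □

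The case $p=1$ of the next lemma is the union technique of [12].

**Lemma 2.** *Let $\mathcal{X}$ and $\mathcal{Y}$ be disjoint families, and let $p$ be a positive integer. Suppose that an algorithm $\alpha$ lists $\mathcal{Y}$ with delay $a$. Suppose that an algorithm $\beta$ emits, with delay $b$, the members of $\mathcal{X}$, each once, mixed with at most $p|\mathcal{Y}|$ blanks. Then $\mathcal{X}\cup\mathcal{Y}$ can be listed with delay $\mathcal{O}(a+pb)$, using the space of the two algorithms and one counter.*

**Proof.** Run $\beta$ and output its non-blank items. After every $p$-th blank, resume $\alpha$ until it produces one output. This happens at most $|\mathcal{Y}|$ times, so an output is always available. When $\beta$ stops, finish $\alpha$. □

## 5. New algorithms

### 5.1. Proposed dynamic clique maintenance algorithm

A subsumed clique of $G_i$ can be extended in $G_j$ by some vertex $v$. One of its vertices, say $u$, is then joined to $v$ in $G_j$ but not in $G_i$. Accordingly, for each ordered pair $(u,v)$ with $uv\in E_j\setminus E_i$, put

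$$U=\bigl(N_i(u)\cap N_j(v)\bigr)+u,$$

and call the cliques of $G_i[U]$ the *candidates* of $(u,v)$. Every candidate contains $u$ and is contained in $N_j(v)$.

Algorithm 1 lists the broken cliques as in [6], and then tests all candidates. The word "first" refers to fixed orders of the vertices and of the vertex pairs.

**Algorithm 1** Change-sensitive clique maintenance.

```
 1: procedure ListChange(G1, G2, E1 △ E2)
 2:   for (i,j) = (1,2), (2,1) do
 3:     for each edge uv ∈ Ei \ Ej do                    ▷ Broken cliques
 4:       for each clique K0 of Gi[Ni(u) ∩ Ni(v)] do
 5:         Let K = K0 ∪ {u,v}
 6:         if uv is the first edge of Ei \ Ej inside K then output K
 7:     for each ordered pair (u,v) with uv ∈ Ej \ Ei do ▷ Subsumed cliques
 8:       for each clique K0 of Gi[Ni(u) ∩ Nj(v)] do
 9:         Let K = K0 ∪ {u}
10:         if K is a clique of Gi and is complete in Gj,
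               v is the first vertex with K ⊆ Nj(v), and
               u is the first vertex of K not adjacent to v in Gi
            then output K
```

A candidate need not be a clique of either graph, and all its maximal extensions in $G_i$ may be unchanged.

**Example 3.** Let $E_1=\{uy,vy,uc,yc\}$ and $E_2=E_1\cup\{uv\}$. The new clique is $X=\{u,v,y\}$. The candidate of $(v,u)$ is the subsumed clique $\{v,y\}$. The candidate of $(u,v)$ is $\{u,y\}$, whose only maximal extension in $G_1$ is the unchanged clique $\{u,y,c\}$. Nevertheless, this candidate can be recovered from the change, because it equals $X\cap N_2(c)$.

The next lemma shows that one additional vertex always suffices for such a recovery.

**Lemma 3.** *For every candidate $K$ of $(u,v)$, there is a changed clique $X$ containing $u$ such that either*

$$K=X\cap U,\qquad\text{or}\qquad K=X\cap U\cap N_j(c)\ \text{ for some }c\in N_i(u).$$

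**Proof.** Let $Y$ be a clique of $G_i$ that contains $K$. Since $K$ is maximal in $G_i[U]$, we have $Y\cap U=K$. If $Y$ is changed, take $X=Y$.

Otherwise $Y$ is a clique of both graphs. Define

$$T=\{w\notin K: K+w\text{ is complete in }G_j\text{ but not in }G_i\}.$$

Then $v\in T$ and $T\cap Y=\emptyset$. Write $Y\setminus K=\{c_1,\dots,c_q\}$. Since $Y$ is maximal in $G_j$, every $w\in T$ has a least index $\ell(w)$ such that $wc_{\ell(w)}\notin E_j$. Choose $w\in T$ for which $\ell=\ell(w)$ is largest.

The set $K\cup\{c_1,\dots,c_{\ell-1},w\}$ is complete in $G_j$. Extend it to a clique $X$ of $G_j$. This clique contains $K+w$, so it is not complete in $G_i$ and is changed. Put $c=c_\ell$. Since $Y$ is complete in both graphs, we have $c\in N_i(u)$ and $K\subseteq X\cap U\cap N_j(c)$.

For the reverse inclusion, let $y\in(X\cap U)\setminus K$. The set $K+y$ is complete in $G_j$, because it lies in $X$. It is not complete in $G_i$, because $K$ is maximal in $G_i[U]$. Hence $y\in T$. Since $y\in X$, it is adjacent in $G_j$ to $c_1,\dots,c_{\ell-1}$, and so $\ell(y)\ge\ell$. The choice of $w$ now gives $\ell(y)=\ell$. Thus $y\notin N_j(c)$. □

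**Theorem 1.** *Given the adjacency lists of $G_1$ and $G_2$ and the nonempty set $E_1\triangle E_2$, Algorithm 1 lists $\Lambda$ in $\mathcal{O}(d^6|\Lambda|)$ time. It uses $\mathcal{O}(d^2)$ working space and a reusable scratch array of length $n$.*

**Proof.** First, we prove correctness. Lines 4–5 generate exactly the cliques of $G_i$ that contain $uv$. Line 6 therefore outputs each broken clique once.

Every set output in line 10 is a clique of $G_i$ that is complete but not maximal in $G_j$, so it is subsumed. Conversely, let $K$ be a subsumed clique of $G_i$, and let $v$ be the first vertex with $K\subseteq N_j(v)$. Since $K$ is maximal in $G_i$, it has a first vertex $u$ with $uv\notin E_i$. Then $K\subseteq U$, so $K$ is a candidate of $(u,v)$. It is output for this pair and for no other.

Next, we count the iterations. A clique has at most $d+1$ vertices, so line 5 generates each broken clique at most $\binom{d+1}{2}$ times. For fixed $i$, Lemma 3 shows that a triple $(u,v,K)$ in line 9 is determined by

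- a changed clique $X$,
- a vertex $u\in X$ and a vertex $v\in N_j(u)$, and
- either a vertex $c\in N_i(u)$ or no further vertex.

There are at most $d(d+1)^2|\Lambda|$ such triples.

Each subgraph in lines 4 and 8 has at most $d$ vertices, so its cliques are generated in $\mathcal{O}(d^3)$ time each [10]. Constructing the subgraph takes $\mathcal{O}(d^2)$ time, which can be charged to its first clique. Each test takes $\mathcal{O}(d^2)$ time, by scanning the adjacency lists of the vertices of $K$. The scratch array holds marks and counters, and is cleaned by the same scans. The bounds follow. □

By (1), we obtain the following consequence for triangulation.

**Corollary 1.** *Under the assumptions of Theorem 1, $tts(G_2)$ can be computed from $tts(G_1)$ with $\mathcal{O}(d^6|\Lambda|)$ operations, counting arithmetic operations at unit cost.*

Hence the searches of [3,4] can maintain their lower bound exactly without keeping a list of cliques at each node. On the elimination step of Example 1, the update takes polynomial time.

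### 5.2. Polynomial delay for independence systems

Algorithm 1 may examine many candidates between two outputs, and Lemma 3 relies on constraints between pairs of vertices. We now remove both limitations. The idea is to restrict each system to the sets that lie below a disagreement, and to solve a static problem there.

Let $\mathcal{I}_1$ and $\mathcal{I}_2$ satisfy (L) and (A). Let $\lambda$ be a known polynomial bound on the number of sets returned in (L). Define

$$\mathcal{D}_i=\{K: K\subseteq Z\text{ for some }Z\in\mathcal{I}_i\setminus\mathcal{I}_j\},\qquad \mathcal{Z}_i=\mathcal{I}_i\cap(\mathcal{D}_1\cup\mathcal{D}_2).$$

These families are closed under taking subsets, and $\mathcal{D}_i\subseteq\mathcal{Z}_i\subseteq\mathcal{I}_i$. If one of them is empty, it has no maximal members and is skipped below.

Let $\mathcal{A}_i$ consist of the members of $\mathcal{I}_i\setminus\mathcal{I}_j$ with at most $r$ elements. It can be computed in polynomial time by testing all such sets. We will use three facts:

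$$K\in\mathcal{D}_i\iff K\cup A\in\mathcal{I}_i\text{ for some }A\in\mathcal{A}_i,\tag{2}$$

$$\mathcal{I}_i\setminus\mathcal{D}_i\subseteq\mathcal{I}_j,\tag{3}$$

$$\mathrm{Max}(\mathcal{D}_i)=\mathcal{B}_i.\tag{4}$$

Fact (2) follows from (A), and (3) holds because $\mathcal{I}_i\setminus\mathcal{I}_j\subseteq\mathcal{D}_i$. For (4), observe that every member of $\mathcal{I}_i\setminus\mathcal{I}_j$ extends to a maximal member of $\mathcal{I}_i$, which still lies outside $\mathcal{I}_j$. By (2), membership in $\mathcal{D}_i$ and $\mathcal{Z}_i$ can be tested in polynomial time.

**Lemma 4.** *Each of $\mathcal{D}_i$ and $\mathcal{Z}_i$, if nonempty, satisfies (L).*

**Proof.** Let $\mathcal{F}$ be either family. Take $K\in\mathcal{F}$, $c\in V$ and $M\in\mathrm{Max}(\mathcal{F},K+c)$. Choose $P\in\mathrm{Max}(\mathcal{I}_i,K+c)$ containing $M$. If $P\in\mathcal{F}$, then $M=P$.

Otherwise $P\notin\mathcal{D}_i$, so $P$ is feasible in both systems by (3). Since $M\in\mathcal{F}$, fact (2) gives $h\in\{1,2\}$ and $A\in\mathcal{A}_h$ with $M\cup A\in\mathcal{I}_h$. When $\mathcal{F}=\mathcal{D}_i$, we take $h=i$. Extend $M\cup A$ to a set

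$$R\in\mathrm{Max}(\mathcal{I}_h,P\cup A).$$

The set $R\cap P$ belongs to $\mathcal{I}_i$, because it lies in $P$. It belongs to $\mathcal{D}_h$ by (2), because $(R\cap P)\cup A\subseteq R$. Hence $R\cap P\in\mathcal{F}$. Since $M\subseteq R\cap P\subseteq K+c$, the maximality of $M$ gives $M=R\cap P$.

We can therefore proceed as follows. Generate all sets $P\in\mathrm{Max}(\mathcal{I}_i,K+c)$ by (L). For each $P$ that is feasible in both systems, each $h$ and each $A\in\mathcal{A}_h$, generate all sets $R$ by Lemma 1(b). Among the sets $P$ and $R\cap P$, keep those that belong to $\mathcal{F}$ and cannot be extended in $\mathcal{F}$ within $K+c$. This takes polynomial time. □

The next lemma shows that $\mathcal{Z}_i$ captures all subsumed sets and has few other maximal members.

**Lemma 5.** *We have $\mathcal{S}_i\subseteq\mathrm{Max}(\mathcal{Z}_i)$ and*

$$|\mathrm{Max}(\mathcal{Z}_i)\setminus\mathcal{S}_i|\le|\mathcal{B}_i|+n\lambda|\mathcal{B}_j|.$$

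**Proof.** If $K\in\mathcal{S}_i$, then $K+v\in\mathcal{I}_j\setminus\mathcal{I}_i$ for some $v$. Thus $K\in\mathcal{I}_i\cap\mathcal{D}_j\subseteq\mathcal{Z}_i$. Since $K$ is maximal in $\mathcal{I}_i$, it is maximal in $\mathcal{Z}_i$.

Now let $K\in\mathrm{Max}(\mathcal{Z}_i)\setminus\mathcal{S}_i$. If $K\in\mathcal{D}_i$, then $K$ is maximal in $\mathcal{D}_i$, so $K\in\mathcal{B}_i$ by (4). Otherwise $K\in\mathcal{D}_j$, and (4) gives $X\in\mathcal{B}_j$ with $K\subseteq X$. This inclusion is proper, because $X\notin\mathcal{I}_i$. Since $K\notin\mathcal{S}_i$, it follows that $K$ is not maximal in $\mathcal{I}_i$. Choose $c\notin K$ with $K+c\in\mathcal{I}_i$.

By the maximality of $K$ in $\mathcal{Z}_i$, the set $K+c$ lies in neither $\mathcal{D}_i$ nor $\mathcal{D}_j$. In particular, $K+c\in\mathcal{I}_j$ by (3), and $c\notin X$. We claim that

$$K+c\in\mathrm{Max}(\mathcal{I}_j,X+c).\tag{5}$$

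Let $w\in X\setminus K$. Then $K+w\in\mathcal{D}_j$, so the maximality of $K$ in $\mathcal{Z}_i$ gives $K+w\notin\mathcal{I}_i$. If $K+c+w$ belonged to $\mathcal{I}_j$, it would therefore belong to $\mathcal{I}_j\setminus\mathcal{I}_i$. This would put $K+c$ in $\mathcal{D}_j$, a contradiction. Hence (5) holds.

Thus $K$ is determined by $X\in\mathcal{B}_j$, an element $c$, and one of the at most $\lambda$ members of $\mathrm{Max}(\mathcal{I}_j,X+c)$. □

Algorithm 2 holds the broken sets in reserve and releases one whenever the search for subsumed sets has wasted a fixed number of steps.

**Algorithm 2** Listing the change with polynomial delay.

```
1: procedure ListChange2(I1, I2)
2:   Compute A1 and A2; let p = 1 + nλ and count = 0
3:   Let α be a suspended run that lists Max(D1), then Max(D2)
4:   for i = 1, 2 do
5:     for each K ∈ Max(Zi) do                           ▷ Lemmas 1 and 4
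6:       if K ∈ Si then output K
7:       else
8:         Set count = count + 1
9:         if p divides count then output the next set of α
10:  output all remaining sets of α
```

**Theorem 2.** *If two independence systems each satisfy (L) and together satisfy (A), then the symmetric difference of their families of maximal sets can be listed with polynomial delay and polynomial space. The polynomials depend on $r$ and on the time bound in (L).*

**Proof.** By Lemmas 1 and 4, the maximal members of each of $\mathcal{D}_1,\mathcal{D}_2,\mathcal{Z}_1,\mathcal{Z}_2$ can be listed with polynomial delay and space. By (4), the run $\alpha$ lists $\mathcal{B}_1\cup\mathcal{B}_2$.

The test in line 6 takes polynomial time. By Lemma 5, line 6 outputs each member of $\mathcal{S}_1\cup\mathcal{S}_2$ once. By the same lemma, the number of sets that fail the test is at most

$$(1+n\lambda)\bigl(|\mathcal{B}_1|+|\mathcal{B}_2|\bigr).$$

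Regard these sets as blanks, and apply Lemma 2 with $p=1+n\lambda$. □

### 5.3. Other dense subgraphs

A *biclique* of a bipartite graph with fixed sides is a vertex set in which any two vertices on opposite sides are adjacent. A *$k$-plex* is a set in which each vertex is nonadjacent to at most $k-1$ others. An *$s$-defective clique* is a set with at most $s$ nonadjacent pairs.

**Corollary 2.** *After any batch of insertions and deletions of edges and vertices, the change can be listed with polynomial delay and polynomial space for each of the following: the cliques; the maximal bicliques of a bipartite graph with fixed sides; the maximal $k$-plexes, for fixed $k$; and the maximal $s$-defective cliques, for fixed $s$.*

**Proof.** Let $V$ be the union of the two vertex sets, and declare a set infeasible in a graph if it contains a vertex absent from that graph. Cliques were treated in Section 3.2. Bicliques become complete sets when both sides are made complete. In the remaining cases, the minimal infeasible sets have at most $k+1$ and $2s+2$ elements, respectively, so (A) holds.

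To verify (L), consider $M\in\mathrm{Max}(\mathcal{I},I+c)$. If $M\ne I$, then $c\in M\setminus I$. Let $T$ be the set of non-neighbors of $c$ in $M-c$.

For $k$-plexes, condition (L) is known [13], and it can be seen as follows. We have $|T|\le k-1$, and at most $(k-1)^2$ vertices of $M-c$ are nonadjacent to a member of $T$. Every vertex of $I$ adjacent to all of $T+c$ belongs to $M$, since adding it preserves feasibility. Hence $M$ is determined by boundedly many vertices.

For $s$-defective cliques, $|T|\le s$, and at most $2s$ vertices lie in nonadjacent pairs of $I$. Every other vertex of $I$ adjacent to $c$ belongs to $M$. Again, $M$ is determined by boundedly many vertices. Theorem 2 now applies. □

## 6. Limits of change-sensitive maintenance

The reductions in this section start from a CNF formula with $t\ge2$ variables and clauses $C_1,\dots,C_m$, where $m\ge1$ and no clause contains complementary literals. We identify an assignment with its set of $t$ true literals. The use of clause vertices that extend exactly the falsifying assignments is standard; see [14].

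We repeatedly use the following argument. Suppose that an instance has only polynomially many recognizable outputs other than those representing satisfying assignments. An output-polynomial algorithm must then halt within a known polynomial time if the formula is unsatisfiable. Running it for that long decides satisfiability.

### 6.1. Other combinations of clique sets

Fix $k$, and let $G_1,\dots,G_k$ be graphs on a common vertex set. The *pattern* of a vertex set $X$ is

$$\pi(X)=\{h: X\in\mathcal{C}(G_h)\}.$$

A Boolean combination of the clique sets is specified by a family $\Phi$ of nonempty subsets of $\{1,\dots,k\}$. The task is to list all $X$ with $\pi(X)\in\Phi$. Let $\Psi$ consist of the subsets of $\{1,\dots,k\}$ outside $\Phi$, so that $\emptyset\in\Psi$.

**Theorem 3.** *If $\Psi$ is closed under union and set difference, then the combination is a union of families of the forms $\mathcal{C}(G_h)$ and $\mathcal{C}(G_h)\,\triangle\,\mathcal{C}(G_{h'})$, and it can be listed with polynomial delay and polynomial space. Otherwise, it has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.*

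**Proof.** First, suppose that $\Psi$ is closed under both operations. Its minimal nonempty members, which we call atoms, are pairwise disjoint, and $\Psi$ consists of all unions of atoms. Hence $\pi(X)\in\Phi$ exactly when $\pi(X)$ contains an index that lies in no atom, or contains exactly one of two indices in the same atom. This gives the stated form.

There are at most $k^2$ families in this union. Each has a polynomial-time membership test and can be listed by Lemma 1 or Theorem 2. Merge them one at a time by Lemma 2 with $p=1$, treating members of the families already merged as blanks.

Next, we prove hardness. Let $H$ be the graph on the $2t$ literals in which all pairs are adjacent except complementary ones. Its cliques are the assignments. To *attach* vertices $c_1,\dots,c_m$ means to join each $c_\ell$ to the literals outside $C_\ell$. The cliques containing $c_\ell$ are then the sets $\sigma+c_\ell$, where $\sigma$ is an assignment that falsifies $C_\ell$. No edges are present other than those specified below. There are two cases.

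(a) There are $P,Q\in\Psi$ with $P\cup Q\notin\Psi$. Use the literals and vertices $c_1,\dots,c_m,c'_1,\dots,c'_m$. Let $G_h$ contain $H$ when $h\in P\cup Q$. Attach the vertices $c_\ell$ when $h\in P$, and the vertices $c'_\ell$ when $h\in Q$. Apart from singletons, the only sets that are cliques of some graph are the following.

| Set | Condition | Pattern |
|---|---|---|
| $\sigma+c_\ell$ | $\sigma$ falsifies $C_\ell$ | $P$ |
| $\sigma+c'_\ell$ | $\sigma$ falsifies $C_\ell$ | $Q$ |
| $\sigma$ | $\sigma$ satisfies the formula | $P\cup Q$ |

(b) The family $\Psi$ is closed under union, but there are $P,Q\in\Psi$ with $P\setminus Q\notin\Psi$. Replacing $P$ by $P\cup Q$, we may assume that $Q\subseteq P$. Use the literals, vertices $c_1,\dots,c_m$, and a vertex $z$. When $h\in P$, let $G_h$ contain $H$ with the vertices $c_\ell$ attached. When $h\in Q$, also join $z$ to every literal. Apart from singletons, the only sets that are cliques of some graph are the following.

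| Set | Condition | Pattern |
|---|---|---|
| $\sigma+c_\ell$ | $\sigma$ falsifies $C_\ell$ | $P$ |
| $\sigma+z$ | $\sigma$ is any assignment | $Q$ |
| $\sigma$ | $\sigma$ satisfies the formula | $P\setminus Q$ |

In both cases, the output consists of the satisfying assignments and at most $n$ singletons. □

Take $k=2$ and $\Phi=\{\{1\}\}$. Case (b), with $P=\{1,2\}$ and $Q=\{2\}$, shows that the removed cliques have no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. This holds even when the batch only inserts edges at a single vertex. Likewise, case (a) shows that listing the unchanged cliques is hard.

### 6.2. Other independence systems

One might expect the change to be easy to list whenever both static problems are easy. This fails already for forbidden sets of size three. The maximal vertex sets that induce a triangle-free subgraph can be listed in output-polynomial time, by the theorem of Eiter and Gottlob on hypergraphs with edges of bounded size [15].

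**Theorem 4.** *Neither assumption of Theorem 2 can be omitted, in the following senses.*

*(a) Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm lists the change in the maximal triangle-free vertex sets of a graph, even after edge insertions at one vertex. Here (A) holds with $r=3$.*

*(b) Without (A), a deterministic algorithm that accesses the systems only through (L) may need exponentially many queries, even when $|\Lambda|=1$.*

**Proof.** (a) The vertices are the literals, a helper $h_y$ for each literal $y$, the clause vertices $c_\ell$, and a vertex $z$. In $G_1$, join complementary literals, and join each $c_\ell$ to all literals. Join $h_y$ to $y$ and to each $c_\ell$ with $y\in C_\ell$. Obtain $G_2$ by joining $z$ to all literals.

The triangles of $G_1$ are the sets $\{c_\ell,y,\bar y\}$, and the sets $\{c_\ell,y,h_y\}$ with $y\in C_\ell$. The additional triangles of $G_2$ are the sets $\{z,y,\bar y\}$. A set that contains a clause vertex is therefore triangle-free in both graphs or in neither. The same holds for its supersets, so no such set is changed.

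Let $Q$ be the set of all vertices other than the clause vertices. In $G_1$, the only maximal triangle-free set inside $Q$ is $Q$ itself. In $G_2$, the maximal triangle-free subsets of $Q$ are $Q-z$ and the sets consisting of $z$, all helpers, and an assignment $\sigma$. No clause vertex can be added to $Q$ or $Q-z$. The vertex $c_\ell$ can be added to a set of the last kind exactly when $\sigma$ falsifies $C_\ell$. Hence the change consists of $Q$, $Q-z$, and one set for each satisfying assignment.

(b) Let $n=2s$ with $s\ge2$. Let $\mathcal{I}_1$ consist of all sets of at most $s$ elements, and let $\mathcal{I}_2=\mathcal{I}_1\setminus\{R\}$ for an unknown set $R$ of size $s$. Both systems satisfy (L), and $\Lambda=\{R\}$. The answer to a query $(I,c)$ is the same for both systems unless $R\subseteq I+c$, which holds for at most $s+1$ choices of $R$. An adversary can answer according to $\mathcal{I}_1$ as long as some choice of $R$ remains consistent. Identifying $R$ thus takes at least $\bigl(\binom{2s}{s}-1\bigr)/(s+1)$ queries. □

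## 7. Conclusions

We have shown that dynamic clique maintenance is change-sensitive for arbitrary batches. The cliques that appear or disappear can be listed in $\mathcal{O}(d^6)$ amortized time each, or with polynomial delay and polynomial space, without a stored list of cliques. The polynomial-delay result extends to independence systems that satisfy (L) and (A). Unless $\mathrm{P}=\mathrm{NP}$, symmetric differences are the only tractable way to compare clique sets, in the precise sense of Theorem 3.

These results are theoretical. We have not implemented the algorithms or optimized their polynomial factors. For optimal triangulation, they bound the cost of a search step by its effect on the cliques, but they do not reduce the number of search nodes. Two questions remain. The first is whether the change can be listed with the same delay as the cliques of a single graph. The second is to characterize the hereditary graph properties that admit change-sensitive maintenance.
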